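\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Pw}{P_{a,\mathrm{wls}}}
\newcommand{\im}{\mathrm{i}}

\begin{document}
\title{Range Space, Then Null Space: Near-Efficient SISO Realization in Gaussian Noise with Finitely Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a fixed system, weighted least-squares realization from noisy Markov parameters reaches the Cram\'er--Rao bound as the sample size $N$ tends to infinity. We determine how large $N$ has to be for this accuracy to be attainable. The setting is a stable single-input single-output system of known but arbitrary order, with Gaussian errors of known covariance. Let $\sigma$ be the smallest Hankel singular value, let $T$ be a horizon beyond which the impulse response is small relative to $\sigma$, and let at least $2T$ Markov parameters be given. We construct a randomized three-step estimator whose mean-square error matrix, on an event of high probability, is at most $(1+\alpha)^2$ times the Cram\'er--Rao bound. At a fixed confidence, noise level and noise conditioning, it needs $N$ of order $\alpha^{-2}\sigma^{-2}T\log T$, with no other dependence on the system. For white errors, fixed $\alpha$, large $T$ and every order between $2$ and $T/4$, we prove that this sample size is optimal in the worst case, up to a constant. We also give systems of order $d$ on which $O(d\log d)$ samples suffice, whereas weighted least-squares started from ordinary least-squares, with at least $(d+1)^2$ Markov parameters, does not approach the bound before $N$ is exponential in $d$.
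\end{abstract}

\section{Introduction}\label{S1}

We study the single-input single-output (SISO) system
\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,
\end{equation}
with state in $\mathbb{R}^d$ and Markov parameters $g_k=CA^kB$. An estimate $\hat g$ of $g^{[n]}=(g_0,\dots,g_{n-1})^\top$ is available.

\begin{assumption}[System]\label{A1}
The realization \eqref{sys} is minimal, its order $d$ is known, and the eigenvalues of $A$ lie in the open unit disc.
\end{assumption}

\begin{assumption}[Data]\label{A2}
$\hat g\sim\mathcal{N}(g^{[n]},P_g/N)$, where the sample size $N$ and the matrix $P_g\succ0$ are known. We write $\kappa=\norm{P_g}\norm{P_g^{-1}}$.
\end{assumption}

Assumption~\ref{A2} holds, for example, for the average of $N$ independent impulse experiments with Gaussian output noise. It is relaxed in Corollary~\ref{C1}. As in \cite{He25}, the quantity to be estimated is the characteristic polynomial $a(z)=\det(zI-A)$, which determines $A$ up to similarity. Its coefficients of $1,z,\dots,z^{d-1}$ form the vector $\bm a\in\mathbb{R}^d$.

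For a vector $y$ of length $n$, let $\cH(y)=(y_{i+j})$ be the Hankel matrix with $d+1$ rows and $n-d$ columns, and let $\cH^+(y)$ consist of its first $d$ rows. Polynomials are identified with their coefficient vectors, so that the Cayley--Hamilton theorem gives $a^\top\cH(g)=0$. For a monic $b$ of degree $d$, let $\cT(b)\in\mathbb{R}^{n\times(n-d)}$ represent multiplication by $b$, and put
\begin{equation}
W(b)=\bigl(\cT(b)^\top P_g\cT(b)\bigr)^{-1}.
\end{equation}

\textbf{Least-Squares Realization}: The ordinary least-squares (OLS) estimate $\hat a^{(0)}$ minimizes $\norm{b^\top\cH(\hat g)}$ over monic $b$ of degree $d$. The weighted least-squares (WLS) estimates are, for $j\ge1$,
\begin{equation}\label{wls}
\hat a^{(j)}=\arg\min_{b}\ b^\top\cH(\hat g)W(\hat a^{(j-1)})\cH(\hat g)^\top b .
\end{equation}
He, Xu, Ju, Rojas and Hjalmarsson \cite[Th.~5.2]{He25} show that OLS, total least-squares (TLS) and WLS are asymptotically normal, and that WLS has the smallest covariance of the three,
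\begin{equation}\label{Pw}
\Pw=\bigl(\cH^+(g)W(a)\cH^+(g)^\top\bigr)^{-1}.
\end{equation}
In their theorem the system is fixed, $N\to\infty$, and $n$ grows more slowly than $N^{1/4}$. The theorem does not say when the limit becomes accurate, and this can happen very late.

\textbf{Example 1}: Let $a(z)=(z-\frac12)^d$, and let $g_k$ be the coefficient of $z^{k+1}$ in the all-pass function $(z-\frac12)^d/(1-\frac z2)^d$. All $d$ Hankel singular values equal one, and the impulse response after $6d$ steps is exponentially small in $d$. Nevertheless, for $P_g=I$ and $n\ge(d+1)^2$, Theorem~\ref{T3} below shows that the two-step estimate $\hat a^{(1)}$ is still far from the accuracy \eqref{Pw} when $N$ is of order $d^{-7}(3/2)^d$.

The example leads to two questions:

(1) Can the accuracy \eqref{Pw} be reached as soon as the Hankel singular values stand out from the noise, whatever the order?

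(2) Can any method reach it sooner?

\subsection{Contribution}

Let $\sigma$ be the smallest nonzero singular value of the infinite Hankel matrix $(g_{i+j})_{i,j\ge0}$, and measure the tail beyond a horizon $T\ge1$ by
\begin{equation}\label{tail}
\omega_T^2=\sum_{k\ge T}(k+1)g_k^2 .
\end{equation}
Under Assumptions~\ref{A1} and~\ref{A2} we prove three results.

(1) We give a finite-sample counterpart of the optimality statement in \cite[Th.~5.2]{He25}, for a modified estimator and with universal constants (Theorem~\ref{T1}). Suppose that $n\ge2T$, that $\omega_T$ is a small multiple of $\sigma\sqrt{\alpha/\kappa}$, and that $N$ is a large multiple of $\kappa\norm{P_g}\alpha^{-2}\sigma^{-2}T\log(2T/\delta)$. Outside an event of probability $\delta$, the error is then an $\mathcal{N}(0,\Pw/N)$ vector plus a remainder of relative size $\alpha$ in every direction. No upper bound on $n$ and no separation of the poles are needed.

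(2) For white errors, large $T$ and every order $2\le d\le T/4$, the factor $\sigma^{-2}T\log T$ cannot be improved (Theorem~\ref{T2}). If its constant is too small, every estimator misses the bound by a factor of at least $T$ on some admissible system.

(3) The estimates \eqref{wls} do not have the property in (1), for any fixed number of reweightings (Theorem~\ref{T3}).

\subsection{Related Work}

The analysis of WLS in \cite{He25} rests on weighted null-space fitting \cite{Galrinho}, whose asymptotic efficiency has since been established for multivariable state-space models \cite{HeWNSF}. These are limit theorems for a fixed system. Finite-sample bounds are known for the Ho--Kalman algorithm and for subspace methods \cite{Oymak,Tsiamis,Sarkar,HeFinite}. They typically apply once the error of the Hankel matrix is below a fraction of $\sigma$. They give the rate $N^{-1/2}$, but not the Cram\'er--Rao covariance. Our sample size is what that same condition on the Hankel error calls for, and we show that it already permits near-efficiency. The value of $\sigma$ can itself be exponentially small in the order \cite{Sun}; Example~1 separates this intrinsic difficulty from that of a particular method.

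Finite-sample bounds that match the central limit theorem were recently obtained by Zhou and Tu \cite{Zhou} when the whole state is observed. The critical sample size of convex $M$-estimators is studied in \cite{Ostrovskii}. We know of no corresponding result for realization, where the state is hidden and the likelihood is not concave.

Several of our ingredients are classical. The first step is optimal Hankel-norm approximation \cite{AAK,Glover}. The other two use model-based instruments, as in refined instrumental variable methods \cite{Young,Soderstrom}. Splitting a Gaussian observation with artificial noise is a standard device; see \cite{Rasines}. Adding imaginary noise to remove the bias of a nonlinear function is due to Stefanski \cite{Stefanski}. The lower bound exploits the threshold effect of frequency estimation \cite{Rife}. What is new is their combination, and an analysis in which no constant depends on the system.

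\subsection{Structure}

Section~\ref{S2} collects facts on Hankel operators. Section~\ref{S3} describes the estimator, Section~\ref{S4} states the statistical results, and Section~\ref{S5} concludes. The appendices contain the proofs.

\subsection{Notations}

(1) A sequence $(p_k)$ is identified with the function $p(z)=\sum_kp_kz^k$ on the unit circle. We write $\norm p$ for its $\ell^2$ norm, $\norm p_\infty=\sup_{|z|=1}|p(z)|$, and $[p,q]=\sum_kp_kq_k$, without conjugation. The space $H^2\subset L^2$ consists of the sequences supported on $k\ge0$, and $\cP_m$ of the polynomials of degree less than $m$. The first $m$ terms of $p\in H^2$ form $p^{[m]}$. Real spaces and real linear maps are complexified when needed.

(2) For matrices and operators, $\norm{\cdot}$ and $\norm{\cdot}_F$ are the spectral and Frobenius norms, and $(\cdot)^*$ is the adjoint. The orthogonal projection onto a subspace $\cS$ is $\Pi_{\cS}$. If $|\psi|=1$ on the circle, $\Pi_\psi$ is the orthogonal projection of $L^2$ onto $\psi H^2$.

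(3) We write $\Ex\{X;\Omega\}=\Ex\{X\mathbf{1}_\Omega\}$. The constants $c_1,c_2,\dots$ are positive and universal.

\section{Preliminaries on Hankel Operators}\label{S2}

\subsection{The Range Space}

Let $\Gamma(y)=(y_{i+j})_{i,j\ge0}$, so that $[r,\Gamma(y)s]=[rs,y]$ and $\norm{\Gamma(y)}\le\norm y_\infty$. Note that $\omega_T=\norm{\Gamma(g-g^{[T]})}_F$. For a real monic polynomial $b$ of degree $d$, put $b^\#(z)=z^db(1/z)$. We call $b$ stable if its roots lie in the open unit disc. In that case $\theta_b=b/b^\#$ has modulus one on the circle, and
\begin{equation}
\cM_b:=\{p/b^\#:p\in\cP_d\}=H^2\ominus\theta_bH^2 .
\end{equation}
This space is invariant under the backward shift. By Kronecker's theorem \cite[Ch.~1]{Peller}, a bounded real Hankel operator of rank $d$ has range $\cM_b$ and kernel $\theta_bH^2$, where $b$ is the stable characteristic polynomial of a minimal realization. We abbreviate $\theta=\theta_a$ and $\cM=\cM_a$. Thus $[\theta s,g]=0$ for $s\in H^2$, and $\norm{\Gamma(g)v}\ge\sigma\norm v$ for $v\in\cM$.

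\begin{lemma}\label{L1}
If $\omega_T\le\sigma/4$, then $T\ge d$ and the following hold.

(a) $\norm r_\infty\le2\sqrt T\norm r$ for $r\in\cM$. Equivalently, an orthonormal basis $(e_j)$ of $\cM$ satisfies $\sum_j|e_j(z)|^2\le4T$ for $|z|=1$.

(b) If $r\in\cM$ or $r\in\cP_T$, then $\norm r_\infty\le2\max_{z\in\mathcal{G}}|r(z)|$, where $\mathcal{G}$ is the set of the $26T^2$-th roots of unity.

(c) If $n\ge2T$ and $r\in\cM\oplus\theta\cM$, then $\norm{r^{[n]}}^2\ge\frac34\norm r^2$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ApA}.
\end{IEEEproof}

\subsection{The Cram\'er--Rao Bound}

Under Assumption~\ref{A2}, $\Pw/N$ is the Cram\'er--Rao bound for $\bm a$. Indeed, the model is described by $\cT(a)^\top g^{[n]}=0$. An infinitesimal change $\Delta$ of $\bm a$ is therefore compatible with exactly those changes $t$ of $g^{[n]}$ for which $\cT(a)^\top t=-\cH^+(g)^\top\Delta$. The minimum of $t^\top P_g^{-1}t$ over them is $\Delta^\top\Pw^{-1}\Delta$.

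The matrix $\Pw$ may be very ill-conditioned, but it always controls the relative error of $a$ on the circle.

\begin{lemma}\label{L2}
If $\omega_T\le\sigma/4$ and $n\ge2T$, then $\Pw$ is well defined, and every $\Delta\in\cP_d$ satisfies
\begin{align}
\norm{\Gamma(g)(\Delta/a^\#)}^2&\le\tfrac43\norm{P_g}\,\Delta^*\Pw^{-1}\Delta,\label{info1}\\
\norm{\Delta/a}_\infty^2&\le6T\norm{P_g}\sigma^{-2}\,\Delta^*\Pw^{-1}\Delta.\label{info2}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ApA}.
\end{IEEEproof}

\section{A Three-Step Realization}\label{S3}

\subsection{The Algorithm}

The user supplies a horizon $T\le n/2$ and a tolerance $\alpha\in(0,1]$. Put $w_1=w_2=\alpha/16$ and $w_3=1-\alpha/8$. Draw $\zeta_j,\zeta_j'\sim\mathcal{N}(0,P_g/(w_jN))$, independently of each other and of $\hat g$. With $\zeta_\circ=\sum_{j=1}^3w_j\zeta_j$, form
\begin{equation}\label{split}
\begin{split}
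\hat g_{(1)}&=\hat g+\zeta_1-\zeta_\circ,\\
\hat g_{(j)}&=\hat g+\zeta_j-\zeta_\circ+\im\zeta_j',\qquad j=2,3.
\end{split}
\end{equation}
The covariance of $\zeta_\circ$, and its cross-covariance with each $\zeta_j$, equal $P_g/N$. Hence the errors $\xi_j=\hat g_{(j)}-g^{[n]}$ are independent. The first is $\mathcal{N}(0,P_g/(w_1N))$. The other two are circular complex Gaussian, with covariance $2P_g/(w_jN)$.

\textbf{Step 1 (Range Space)}: Let $\Gamma_1$ be the Hankel operator of rank at most $d$ nearest to $\Gamma(\hat g_{(1)}^{[T]})$ in the spectral norm. Let $b_1$ be the stable polynomial for which its range is $\cM_{b_1}$.

By the Adamjan--Arov--Krein theorem \cite{AAK}, \cite[Ch.~4]{Peller}, $\Gamma_1$ exists and is unique, hence real. It is computed from the singular value decomposition of a $T\times T$ matrix.

\textbf{Step 2 (Null Space)}: Solve the $d$ linear equations
\begin{equation}\label{step2}
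\bigl[\,b\,z^i/(b_1^\#)^2,\ \hat g_{(2)}^{[T]}\,\bigr]=0,\qquad 0\le i<d,
\end{equation}
for a monic complex polynomial $b$ of degree $d$. Take the real parts of its coefficients to obtain $b_2$.

\textbf{Step 3 (Weighted Null Space)}: Let $F(b_2)\in\mathbb{R}^{d\times(n-d)}$ have as rows the first $n-d$ Taylor coefficients of $z^i/b_2^\#$, $0\le i<d$. Solve
\begin{equation}\label{step3}
b^\top\cH(\hat g_{(3)})\,W(b_2)F(b_2)^\top=0
\end{equation}
for a monic $b$ of degree $d$. The real parts of its coefficients define $\hat a$ and $\hat{\bm a}$.

If $\Gamma_1$ has rank less than $d$, or one of the linear systems is singular, we set $\hat{\bm a}=0$.

Equation \eqref{step3} is the normal equation of \eqref{wls}, with one noisy Hankel factor replaced by a model-based one. The real part of the solution is unaffected, to first order, by the imaginary noise. Its role is to center all higher-order terms, since a homogeneous polynomial of positive degree in a circular Gaussian vector has mean zero.

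\subsection{Sensitivity of the Instruments}

Step~1 only ensures that $\cM_{b_1}$ is close to $\cM$. The next lemma shows that this is enough for Step~2. It needs no bound on $b_1/a$, which is why the order does not enter.

\begin{lemma}\label{L3}
Let $b$ be stable with $\norm{\Pi_{\cM}-\Pi_{\cM_b}}\le\gamma$, and let $\cS=\{a^\#p/(b^\#)^2:p\in\cP_d\}$. Then $\norm{s-\Pi_{\cM}s}\le2\gamma\norm s$ for all $s\in\cS$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ApB}.
\end{IEEEproof}

Step~2 will make $b_2/a$ uniformly close to one, and this is what Step~3 requires. We write $\langle p,q\rangle_g=p^*P_gq$ on $\cP_n$, with norm $\norm{\cdot}_g$.

\begin{lemma}\label{L4}
Assume the conditions of Lemma~\ref{L2}. Let $b$ be real and monic of degree $d$, with $\norm{b/a-1}_\infty\le\nu$ and $25\kappa\nu^2<1$. Let $\cQ\subset\cP_{n-d}$ be the column space of $W(b)F(b)^\top$. For every $x\in\mathbb{C}^d$ there is a unique $q_x\in\cQ$ with $\cH^+(g)q_x=x$, and
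\begin{equation}\label{near}
x^*\Pw x\le\norm{aq_x}_g^2\le\frac{x^*\Pw x}{1-25\kappa\nu^2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ApB}.
\end{IEEEproof}

\section{Statistical Analysis}\label{S4}

\subsection{Finite-Sample Efficiency}

The following theorem is our main result.

\begin{theorem}\label{T1}
Let Assumptions~\ref{A1} and~\ref{A2} hold, let $\alpha,\delta\in(0,1]$, and suppose that
\begin{equation}\label{cond1}
n\ge2T,\qquad \omega_T\le c_1\sigma\sqrt{\alpha/\kappa},
\end{equation}
\begin{equation}\label{cond2}
N\ge c_2\,\frac{\kappa\norm{P_g}}{\alpha^2\sigma^2}\,T\log\frac{2T}{\delta}.
\end{equation}
Then the three-step estimate can be written as
\begin{equation}
\sqrt N(\hat{\bm a}-\bm a)=Z+R,\qquad Z\sim\mathcal{N}(0,\Pw),
\end{equation}
where, for an event $\Omega$ of probability at least $1-\delta$,
\begin{equation}\label{main}
\Ex\{RR^\top;\Omega\}\preccurlyeq\alpha^2\Pw .
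\end{equation}
In particular,
\begin{equation}\label{mse}
N\,\Ex\{(\hat{\bm a}-\bm a)(\hat{\bm a}-\bm a)^\top;\Omega\}\preccurlyeq(1+\alpha)^2\Pw .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ApC}.
\end{IEEEproof}

\begin{remark}
The matrix $\Pw$ is the bound for all $n$ Markov parameters, although \eqref{cond2} involves only $T$. If $|g_k|\le M\rho^k$ with $\rho<1$, then $\omega_T\le M\rho^{T/2}/(1-\rho)$. So $T$ can be taken to be $(1-\rho)^{-1}$ times a logarithmic factor. The tail is compared with $\sigma$, and need not be small compared with $N^{-1/2}$.
\end{remark}

\subsection{Asymptotic Normality}

Because its constants are universal, Theorem~\ref{T1} gives a limit theorem in which the system may change with $N$. Exact Gaussianity is then unnecessary.

\begin{corollary}\label{C1}
Let the system, its order, $n$, $T\le n/2$ and the known matrix $P_g\succ0$ depend on $N$, with Assumption~\ref{A1} in force. In place of Assumption~\ref{A2}, suppose that $\sqrt N(\hat g-g^{[n]})=\xi+r$, where $\xi\sim\mathcal{N}(0,P_g)$ and $\norm{P_g^{-1/2}r}\to0$ in probability. Suppose also that
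\begin{equation}\label{asym}
\frac{\kappa\,\omega_T^2}{\sigma^2}\to0,\qquad\frac{\kappa\norm{P_g}T\log(2T)}{N\sigma^2}\to0 .
\end{equation}
Add an independent $\mathcal{N}(0,\alpha P_g/N)$ vector to $\hat g$, and run the algorithm with sample size $N/(1+\alpha)$. If $\alpha\to0$ sufficiently slowly, then for all deterministic vectors $x_N\ne0$,
\begin{equation}
\frac{\sqrt N\,x_N^\top(\hat{\bm a}-\bm a)}{(x_N^\top\Pw x_N)^{1/2}}\to\mathcal{N}(0,1)\quad\text{in distribution}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{ApC}.
\end{IEEEproof}

For a fixed system, with the eigenvalues of $P_g$ bounded away from zero and infinity, \eqref{asym} holds for every sequence $n\to\infty$: take $T=\min(\lfloor n/2\rfloor,\lceil\log N\rceil)$. The realization step thus needs neither of the two rate conditions on $n$ in \cite[Assumption~5.1]{He25}. Conditions of that kind may still be needed to make $r$ small for a particular estimator $\hat g$.

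\subsection{Optimality of the Sample Size}

\begin{theorem}\label{T2}
For every $\tau\in(0,1/4]$ there are $c_\tau>0$ and $T_\tau$ with the following property. Let $P_g=I$, $N\ge1$, $T\ge T_\tau$, $n\ge2T$, $2\le d\le T/4$ and $x=(1,\dots,1)^\top$. For every estimator $\tilde{\bm a}$, randomized or not, there is a stable minimal system of order $d$ with
\begin{equation}\label{class}
\omega_T\le\tau\sigma,\qquad N\ge c_\tau\sigma^{-2}T\log T,
\end{equation}
for which, under Assumption~\ref{A2},
\begin{equation}\label{fail}
\Pb\bigl\{N|x^\top(\tilde{\bm a}-\bm a)|^2\ge T\,x^\top\Pw x\bigr\}\ge\tfrac12 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ApD}.
\end{IEEEproof}

By \eqref{fail}, the mean-square error on any event of probability at least $3/4$ is at least $T/4$ times the bound. Take $\tau=c_1\sqrt\alpha$. For fixed $\alpha$ and fixed $\delta\le1/4$, Theorems~\ref{T1} and~\ref{T2} then show that the smallest value of $N\sigma^2$ that guarantees \eqref{mse} under \eqref{cond1}, with $P_g=I$, is of order $T\log T$. This holds for each order $2\le d\le T/4$. We do not claim that the dependence on $\alpha$ or $\kappa$ is optimal.

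\subsection{Comparison with OLS and WLS}

\begin{theorem}\label{T3}
For the systems of Example~1, $\sigma=1$ and $\omega_{6d}\to0$ as $d\to\infty$. Let Assumption~\ref{A2} hold with $P_g=I$, let $d\ge c_3$, $n\ge(d+1)^2$ and $j\ge0$, and suppose that
\begin{equation}\label{expN}
1\le N\le c_4\,d^{-7}(9/4)^{d/(j+1)} .
\end{equation}
Then, for $x=(1,-1,1,\dots)^\top$ and with probability at least $1/2$,
\begin{equation}
N|x^\top(\hat{\bm a}^{(j)}-\bm a)|^2\ge\frac{N}{144\,d}\;x^\top\Pw x .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ApE}.
\end{IEEEproof}

\textbf{Example 1} (Revisited): For fixed $\alpha$ and $\delta$ and large $d$, Theorem~\ref{T1} applies with $T=6d$ from $N=O(d\log d)$ on. The loss of the two-step estimate $\hat a^{(1)}$ is at least proportional to $N/d$ until $N$ is of order $d^{-7}(3/2)^d$. Theorem~\ref{T3} concerns the initialization by OLS; the initialization by TLS is not treated.

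\section{Conclusion}\label{S5}

For stable SISO systems and Gaussian errors, the asymptotic accuracy of WLS can be approached, on an event of high probability, at a sample size that depends on the system only through $\sigma$ and $T$. For white errors and a fixed tolerance, this sample size has the optimal order in the range covered by Theorem~\ref{T2}. It can be exponentially smaller than the one needed by WLS started from OLS.

The estimator is randomized and uses $d$, $P_g$ and a valid horizon $T$. Our constants are large, and rounding errors are not analyzed. A data-driven horizon and multivariable systems are left open.

\appendices

\section{Proofs of Lemmas \ref{L1} and \ref{L2}}\label{ApA}

If $\phi$ and $\psi$ have modulus one on the circle, multiplication by $\phi$ is unitary on $L^2$, and
\begin{equation}\label{conj}
\phi\,\Pi_\psi\,\phi^{-1}=\Pi_{\phi\psi}.
\end{equation}

\subsection{Proof of Lemma \ref{L1}}

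Put $h=g-g^{[T]}$. The operator $\Gamma(g^{[T]})$ has rank at most $T$ and is at distance less than $\sigma$ from $\Gamma(g)$, so $T\ge d$.

Any $r\in\cM$ equals $\Gamma(g)v$ with $\norm v\le\norm r/\sigma$. The rows of $\Gamma(g)$ from index $T$ on are those of $\Gamma(h)$. Therefore
\begin{equation}\label{decay}
\norm{r-r^{[T]}}\le\omega_T\norm r/\sigma\le\norm r/4 .
\end{equation}
By shift invariance, $\norm{r-r^{[jT]}}\le4^{-j}\norm r$ for $j\ge0$. Applying the Cauchy--Schwarz inequality to blocks of length $T$ gives
\[
\sum_k|r_k|\le2\sqrt T\norm r,\qquad\sum_kk|r_k|\le4T^{3/2}\norm r .
\]
The first bound proves (a). The second also holds on $\cP_T$, and gives $\norm{r'}_\infty\le4T^2\norm r_\infty$. Every point of the circle is within arc length $\pi/(26T^2)$ of $\mathcal{G}$. Since $4\pi/26<1/2$, (b) follows.

On $L^2$, \eqref{decay} says that $\norm{\Pi_{z^T}(I-\Pi_\theta)}\le1/4$. By \eqref{conj} with $\phi=z^T$ and with $\phi=\theta$,
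\[
\norm{\Pi_{z^{2T}}(I-\Pi_{z^T\theta})}\le\tfrac14,\qquad\norm{\Pi_{z^T\theta}(I-\Pi_{\theta^2})}\le\tfrac14 .
\]
Hence $\norm{\Pi_{z^{2T}}(I-\Pi_{\theta^2})}\le1/2$. As $\cM\oplus\theta\cM=H^2\ominus\theta^2H^2$, this proves (c). \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{L2}}

Let $\Delta$ be real, $v=\Delta/a^\#\in\cM$ and $f=\theta\,\Gamma(g)v\in\theta\cM$. For real $q\in\cP_{n-d}$,
\[
\Delta^\top\cH^+(g)q=[\Delta q,g]=[a^\#q,\Gamma(g)v]=[aq,f].
\]
Moreover, $q^\top W(a)^{-1}q\le\norm{P_g}\norm{aq}^2$. The products $aq$ fill the space $\cP_n\cap\cM^\perp$, which is the orthogonal complement in $\cP_n$ of $\{r^{[n]}:r\in\cM\}$. Thus
\begin{multline*}
\norm{P_g}\,\Delta^\top\cH^+(g)W(a)\cH^+(g)^\top\Delta\ge\sup_{q\ne0}\frac{[aq,f]^2}{\norm{aq}^2}\\
=\min_{r\in\cM}\norm{(f-r)^{[n]}}^2\ge\tfrac34\norm f^2 ,
\end{multline*}
by Lemma~\ref{L1}(c) and $f\perp\cM$. Since $\norm f=\norm{\Gamma(g)v}\ge\sigma\norm v$, the inverse in \eqref{Pw} exists and \eqref{info1} holds. It extends to complex $\Delta$ because both sides are given by real symmetric matrices. Finally, $|\Delta/a|=|v|$ on the circle, so Lemma~\ref{L1}(a) gives \eqref{info2}. \hfill$\blacksquare$

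\section{Proofs of Lemmas \ref{L3} and \ref{L4}}\label{ApB}

\subsection{Proof of Lemma \ref{L3}}

By assumption, $\norm{\Pi_\theta-\Pi_{\theta_b}}\le\gamma$. Put $\psi=\theta_b^2/\theta$. Using \eqref{conj} with $\phi=\theta_b/\theta$, we get $\norm{\Pi_{\theta_b}-\Pi_\psi}\le\gamma$, and hence $\norm{\Pi_\theta-\Pi_\psi}\le2\gamma$.

If $s=a^\#p/(b^\#)^2$, then $s/\psi=ap/b^2$. This rational function has all its poles in the open disc and vanishes at infinity, so it is orthogonal to $H^2$. Thus $\Pi_\psi s=0$. Since $s\in H^2$,
\[
\norm{s-\Pi_{\cM}s}=\norm{(\Pi_\theta-\Pi_\psi)s}\le2\gamma\norm s .\tag*{$\blacksquare$}
\]

\subsection{Proof of Lemma \ref{L4}}

It suffices to consider real vectors. The first $d$ columns of $F(b)$ form a unit triangular matrix, so $\dim\cQ=d$. Each row of $F(b)$ satisfies the linear recursion with characteristic polynomial $b$, and is therefore orthogonal to $b\cP_{n-2d}$. Consequently,
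\[
\langle bq,b^2p\rangle_g=q^\top W(b)^{-1}(bp)=0
\]
for $q\in\cQ$ and $p\in\cP_{n-2d}$. With $\chi=\sqrt\kappa\,\nu<1/5$, we have
\[
\norm{bq-aq}_g\le\chi\norm{aq}_g,\quad\norm{b^2p-a^2p}_g\le3\chi\norm{a^2p}_g .
\]
Writing $\langle aq,a^2p\rangle_g=\langle aq-bq,a^2p\rangle_g+\langle bq,a^2p-b^2p\rangle_g$ gives
\[
|\langle aq,a^2p\rangle_g|\le5\chi\norm{aq}_g\norm{a^2p}_g .
\]
It follows that
\begin{equation}\label{angle}
(1-25\chi^2)\norm{aq}_g^2\le\min_{p}\norm{a(q-ap)}_g^2\le\norm{aq}_g^2 .
\end{equation}
The matrix $\cH^+(g)$ has rank $d$ by Lemma~\ref{L2}, so its kernel is exactly $a\cP_{n-2d}$. With $x=\cH^+(g)q$, the middle term of \eqref{angle} is thus
\[
\min\{\tilde q^\top W(a)^{-1}\tilde q:\cH^+(g)\tilde q=x\}=x^\top\Pw x .
\]
Hence $\cH^+(g)$ is injective on $\cQ$, maps $\cQ$ onto $\mathbb{R}^d$, and \eqref{near} holds. \hfill$\blacksquare$

\section{Proofs of Theorem \ref{T1} and Corollary \ref{C1}}\label{ApC}

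Take $c_1=10^{-4}$, and put
\[
k=\Bigl\lceil\log_2\frac{200T^2}{\delta}\Bigr\rceil,\quad\eta=c_1\sqrt{\frac\alpha\kappa},\quad\varepsilon^2=\frac{16\norm{P_g}}{\alpha N}.
\]
The integer $k$ is at most a universal multiple of $\log(2T/\delta)$. For $c_2$ large enough, \eqref{cond1} and \eqref{cond2} therefore imply
\begin{equation}\label{small}
\omega_T\le\eta\sigma,\quad\frac{\kappa\norm{P_g}Tk}{N\sigma^2}\le c_1^2\alpha^2,\quad\varepsilon\sqrt{kT}\le4\eta\sigma .
\end{equation}
In particular, Lemmas~\ref{L1} and~\ref{L2} apply, and $2^k\ge16d$. Let $h=g-g^{[T]}$. We use the fact that subspaces $\cS_1,\cS_2$ of the same finite dimension satisfy $\norm{\Pi_{\cS_1}-\Pi_{\cS_2}}=\norm{(I-\Pi_{\cS_2})\Pi_{\cS_1}}$ \cite[Sec.~2.5]{Golub}.

\subsection{Analysis of Step 1}

For $|z|=1$, the real and imaginary parts of $\xi_1^{[T]}(z)$ are centered Gaussian variables with variance at most $\varepsilon^2T$. Hence $|\xi_1^{[T]}(z)|>2\varepsilon\sqrt{kT}$ has probability at most $4e^{-k}$. By Lemma~\ref{L1}(b), outside an event of probability $104T^22^{-k}$,
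\[
\norm{\Gamma(\hat g_{(1)}^{[T]})-\Gamma(g)}\le\norm{\xi_1^{[T]}}_\infty+\omega_T\le17\eta\sigma .
\]
The operator $\Gamma(g)$ is a candidate in Step~1, so $\norm{\Gamma_1-\Gamma(g)}\le34\eta\sigma\le\sigma/4$. Thus $\Gamma_1$ has rank $d$. A unit vector of $\cM$ has the form $\Gamma(g)v$ with $\norm v\le1/\sigma$, and is within $1/4$ of $\Gamma_1v\in\cM_{b_1}$. Therefore
\begin{equation}\label{gap}
\norm{\Pi_{\cM}-\Pi_{\cM_{b_1}}}\le1/4 .
\end{equation}

\subsection{Analysis of Step 2}

Condition on a value of $\xi_1$ for which \eqref{gap} holds, and write $\xi=\xi_2^{[T]}$. Then $\Ex|[p,\xi]|^2\le2\varepsilon^2\norm p^2$ for all $p\in H^2$. Let $\cS$ be the space in Lemma~\ref{L3} for $b_1$, and let $(s_i)$ and $(e_j)$ be real orthonormal bases of $\cS$ and $\cM$. Elements of $\cM$ are identified with their coordinates.

Monic polynomials of degree $d$ are parameterized by $b=a+a^\#v$ with $v\in\cM$, and then $|b/a-1|=|v|$ on the circle. Equation \eqref{step2} becomes
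\begin{equation}\label{eqv}
[(\theta+v)s_i,\ g-h+\xi]=0,\qquad1\le i\le d .
\end{equation}
Let $M_{ij}=[s_ie_j,g-h]$ and $\Xi_{ij}=[s_ie_j,\xi]$. By Lemma~\ref{L3}, $\norm{\Pi_{\cS}-\Pi_{\cM}}\le1/2$. Since $\Gamma(g)v\in\cM$,
\[
\norm{Mv}\ge\norm{\Pi_{\cS}\Gamma(g)v}-\omega_T\norm v\ge\bigl(\tfrac{\sqrt3}2-\eta\bigr)\sigma\norm v ,
\]
so $\norm{M^{-1}}\le2/\sigma$.

For $\xi=0$, the solution $v_0$ of \eqref{eqv} satisfies $(Mv_0)_i=[\theta s_i,h]$. Bessel's inequality gives $\norm{v_0}\le2\norm h/\sigma$. Since $\sqrt T\norm h\le\omega_T$, Lemma~\ref{L1}(a) yields $\norm{v_0}_\infty\le4\eta\le1$. For general $\xi$, \eqref{eqv} reads
\[
(I+E)(v-v_0)=Y,
\]
with $E=M^{-1}\Xi$ and $Y=-M^{-1}([(\theta+v_0)s_i,\xi])_i$. Both are complex-linear in $\xi$.

For $x\in\mathbb{C}^d$ put $s_x=\sum_i(M^{-\top}x)_is_i$, so that $\norm{s_x}\le2\norm x/\sigma$. Using Lemma~\ref{L1}(a) in the second line,
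\begin{align*}
\Ex|x^\top Y|^2&\le2\varepsilon^2\norm{(\theta+v_0)s_x}^2\le32\varepsilon^2\sigma^{-2}\norm x^2,\\
\Ex\norm{E^\top x}^2&\le2\varepsilon^2\textstyle\sum_j\norm{s_xe_j}^2\le32\varepsilon^2T\sigma^{-2}\norm x^2 .
\end{align*}
We apply Lemma~\ref{L5} with $\beta^2=32\varepsilon^2/\sigma^2$ and $\mu^2=T\beta^2$. This is allowed because $k\mu^2\le512\eta^2\le1/32$ by \eqref{small}. Use \eqref{G2} with $x=(e_j(z))_j$ for each $z\in\mathcal{G}$, and then Lemma~\ref{L1}(b). Outside an event of probability $(1+26T^2)2^{-k}$, the solution is unique and
\[
\norm{v-v_0}_\infty\le2\cdot6\beta\sqrt k\cdot2\sqrt T\le136\,\varepsilon\sqrt{kT}/\sigma\le544\eta .
\]
Taking real parts of the coefficients replaces $v(z)$ by $(v(z)+\overline{v(\bar z)})/2$, which does not increase $\norm v_\infty$. Hence
\begin{equation}\label{rel}
\norm{b_2/a-1}_\infty\le\nu:=548\eta,\qquad25\kappa\nu^2\le\alpha/8 .
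\end{equation}

\subsection{Analysis of Step 3}

Condition on values of $\xi_1,\xi_2$ for which \eqref{rel} holds, and put $N_3=(1-\alpha/8)N$. For $u\in\mathbb{C}^d$, let $q^u$ be the polynomial $q_x$ of Lemma~\ref{L4} for $b_2$ and $x=\Pw^{-1/2}u$. By \eqref{near}, there is a real symmetric $\Sigma$ with
\begin{equation}\label{Sig}
\norm{aq^u}_g^2=u^*\Sigma u,\qquad I\preccurlyeq\Sigma\preccurlyeq(1-\alpha/8)^{-1}I .
\end{equation}
Let $\Delta_1,\dots,\Delta_d\in\cP_d$ be the columns of $\Pw^{1/2}$, and write $b=a+\sum_jX_j\Delta_j$ with $X\in\mathbb{C}^d$. Equation \eqref{step3} states that $[bq^u,g+\xi_3]=0$ for all $u$. Since $[aq^u,g]=0$ and $[\Delta_jq^u,g]=u_j$, it is equivalent to $(I+E)X=Y$, where now
\[
u^\top Y=-[aq^u,\xi_3],\qquad(E^\top u)_j=[\Delta_jq^u,\xi_3].
\]
By \eqref{Sig}, $\Ex|u^\top Y|^2\le\beta^2\norm u^2$ with $\beta^2=4/N_3$. By \eqref{info2}, $\sum_j|\Delta_j/a|^2\le6T\norm{P_g}/\sigma^2$ on the circle. Therefore
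\begin{align*}
\Ex\norm{E^\top u}^2&\le\frac{2\norm{P_g}}{N_3}\cdot\frac{6T\norm{P_g}}{\sigma^2}\,\norm{aq^u}^2\\
&\le\frac{24\kappa\norm{P_g}T}{N_3\sigma^2}\norm u^2=:\mu^2\norm u^2 .
\end{align*}
From \eqref{small}, $k\mu^2\le28c_1^2\alpha^2\le1/32$. Lemma~\ref{L5} provides an event $\Omega_3$, of conditional probability at least $1-2^{-k}$, on which the solution is unique. For real unit vectors $u$, \eqref{G1} gives
\begin{equation}\label{rem1}
\bigl(N\,\Ex\{|u^\top(X-Y)|^2;\Omega_3\}\bigr)^{1/2}\le6\mu\sqrt{N/N_3}\le\alpha/2 .
\end{equation}
The polynomial $aq^u$ is real for real $u$, so $\operatorname{Re}Y\sim\mathcal{N}(0,\Sigma/N_3)$. Thus $Z_0=\sqrt{N_3}\,\Sigma^{-1/2}\operatorname{Re}Y$ is standard normal, and
\begin{multline*}
\sqrt N\,\Pw^{-1/2}(\hat{\bm a}-\bm a)-Z_0\\
=\sqrt N\operatorname{Re}(X-Y)+\bigl(\sqrt{N/N_3}\,\Sigma^{1/2}-I\bigr)Z_0 .
\end{multline*}
By \eqref{Sig}, the last matrix has norm at most $(1-\alpha/8)^{-1}-1\le\alpha/7$. Together with \eqref{rem1}, this shows that the component of the left side along $u$ has conditional second moment at most $\alpha^2$ on $\Omega_3$.

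For the values of $\xi_1,\xi_2$ excluded above, let $Z_0$ be an independent standard normal vector. Then $Z=\Pw^{1/2}Z_0$ has law $\mathcal{N}(0,\Pw)$ unconditionally. Let $\Omega$ be the event that none of the three exceptional events occurs. Its complement has probability at most $(130T^2+2)2^{-k}\le\delta$. Integrating over $\xi_1,\xi_2$ gives \eqref{main}, and Minkowski's inequality gives \eqref{mse}. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{C1}}

Given $(\xi,r)$, the perturbed data are Gaussian with covariance $\alpha P_g/N$. Deleting $r$ therefore changes their law by at most $\Ex\min\{1,\norm{P_g^{-1/2}r}/\sqrt\alpha\}$ in total variation. This tends to zero if $\alpha\to0$ slowly enough, so we may assume $r=0$. Assumption~\ref{A2} then holds with sample size $N/(1+\alpha)$. By \eqref{asym}, conditions \eqref{cond1} and \eqref{cond2} hold with $\delta=\alpha$ for large $N$, again if $\alpha\to0$ slowly enough. The claim follows from Theorem~\ref{T1} and Slutsky's lemma. \hfill$\blacksquare$

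\section{Proof of Theorem \ref{T2}}\label{ApD}

\emph{Construction.} Choose $K\ge1$ with $23Ke^{-K/2}\le\tau$, and let $T\ge\max(4K,256)$. Put $m=d-2$, $\rho=e^{-K/T}$ and $\beta^2=\log T/(64NT)$. Then $K/T\le1-\rho^2\le2K/T$ and $\rho\ge1/2$. Take $J=\lceil\sqrt T\rceil$ angles $\varphi\in[\pi/3,2\pi/3]$ whose cosines are equally spaced from $-1/2$ to $1/2$. For each of them, put $\lambda=\rho e^{\im\varphi}$ and
\[
g_k=L\,\mathbf{1}\{k=m-1\}+\beta(\lambda^k+\bar\lambda^k).
\]
The number $L>0$ is common to the $J$ systems and will be taken large; the first term is absent if $m=0$. Each system is stable and has order $d$, with $a=z^m\tilde a$ and $\tilde a=(z-\lambda)(z-\bar\lambda)$.

\emph{Singular values.} Let $V$ have the two columns $(\lambda^k)_{k\ge0}$ and $(\bar\lambda^k)_{k\ge0}$, which span $\cM_{\tilde a}$. Since $\operatorname{Re}\lambda^2\le0$, the off-diagonal entries of $V^*V$ have modulus $1/|1-\lambda^2|\le1$. Hence
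\begin{equation}\label{VV}
V^*V\succcurlyeq\Bigl(\frac1{1-\rho^2}-1\Bigr)I\succcurlyeq\frac T{4K}I .
\end{equation}
We have $\cM=\cP_m\oplus z^m\cM_{\tilde a}$. The compression $D$ of $\Gamma(g)$ to the second summand is unitarily equivalent to the restriction of $\beta V\operatorname{diag}(\lambda^{2m},\bar\lambda^{2m})V^\top$ to $\cM_{\tilde a}$. As $2m\le T/2$, its singular values are at least $2\sigma_0$, where
\[
\sigma_0=\frac{\beta Te^{-K/2}}{8K},\qquad N\sigma_0^2=\frac{e^{-K}}{4096K^2}\,T\log T=:c_\tau T\log T .
\]
The term with $L$ contributes $L$ times the exchange matrix to the block on $\cP_m$, and nothing to the other blocks. Block inversion thus shows that $(\Gamma(g)|_{\cM})^{-1}\to0\oplus D^{-1}$ as $L\to\infty$. In particular, $\sigma\ge\sigma_0$ for large $L$. Furthermore,
\[
\omega_T^2\le4\beta^2e^{-2K}\Bigl(\frac T{1-\rho^2}+\frac1{(1-\rho^2)^2}\Bigr)\le8\beta^2T^2e^{-2K},
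\]
so $\omega_T/\sigma_0\le23Ke^{-K/2}\le\tau$. All $J$ systems satisfy \eqref{class}.

\emph{The Cram\'er--Rao bound.} By \eqref{VV} and $|1-\lambda|\ge\sqrt3/2$, evaluation at $z=1$ has norm at most $4\sqrt{K/T}$ on $z^m\cM_{\tilde a}$. The limit above then shows that, for large $L$,
\[
|v(1)|\le4\sqrt{K/T}\,\norm{\Gamma(g)v}/\sigma_0,\qquad v\in\cM .
\]
For $\Delta=a^\#v$ we have $x^\top\Delta=a^\#(1)v(1)$ and $|a^\#(1)|\le4$. Now \eqref{info1} gives
\begin{equation}\label{crb}
x^\top\Pw x=\sup_{\Delta\ne0}\frac{(x^\top\Delta)^2}{\Delta^\top\Pw^{-1}\Delta}\le\frac{342K}{T\sigma_0^2}.
\end{equation}

\emph{Testing.} The Kullback--Leibler divergence between the laws of $\hat g$ under any two of the systems is at most $8N\beta^2/(1-\rho^2)\le\frac18\log T$. By Fano's inequality \cite{Yu}, every test among them errs, under at least one of them, with probability at least
\[
1-\frac{\frac18\log T+\log2}{\log J}\ge\frac12 .
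\]
The values $x^\top\bm a=\rho^2-2\rho\cos\varphi$ are at least $T^{-1/2}$ apart. Consider the test that selects the value nearest to $x^\top\tilde{\bm a}$. When it errs, $|x^\top(\tilde{\bm a}-\bm a)|^2\ge1/(4T)$, and by \eqref{crb},
\[
\frac{N|x^\top(\tilde{\bm a}-\bm a)|^2}{x^\top\Pw x}\ge\frac{c_\tau T\log T}{1368K}.
\]
This is at least $T$ once $T$ exceeds a number that depends only on $\tau$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{T3}}\label{ApE}

\emph{The system.} Here $g_k=\theta_{k+1}$, so $g\in\cM$ and $\norm g\le1$. For $v=p/a^\#\in\cM$, the vector $\Gamma(g)v$ is the projection onto $H^2$ of
\[
z^{-1}\theta(z)v(1/z)=z^{d-1}p(1/z)/a^\#(z).
\]
This function lies in $\cM$ and has norm $\norm v$. Hence the order is $d$ and all nonzero Hankel singular values equal one. Cauchy's estimate on $|z|=3/2$ gives $|\theta_k|\le8^d(2/3)^k$. Since $8(2/3)^6<1$, $\omega_{6d}$ tends to zero exponentially. For large $d$, \eqref{info2} applies with $T=6d$, and at $z=-1$ it yields
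\begin{equation}\label{crb3}
x^\top\Pw x\le36d\,a(-1)^2,\qquad a(-1)^2=(9/4)^d .
\end{equation}

\emph{The noisy Hankel matrix.} The columns of $\cH(\hat g)$ with indices divisible by $d+1$ involve disjoint entries of $\hat g$. They contain $\ell=\lfloor n/(d+1)^2\rfloor$ disjoint square blocks, with independent Gaussian entries of variance $1/N$.

Within a block, the distance from one column to the span of the others is below $t/\sqrt N$ with probability at most $t$, as is seen by projecting onto a unit normal of that span. The smallest singular value is at least the least of these distances divided by $\sqrt{d+1}$. Take $t=1/(10(d+1))$. With probability at least $0.9$, a given block has smallest squared singular value at least $1/(100(d+1)^3N)$. By Markov's inequality, at least half of the blocks have this property, with probability at least $0.8$. Also, $\norm{\hat g}^2\le10(1+n/N)$ with probability at least $0.9$.

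Let $s$ be the $(d+1)$-th singular value of $\cH(\hat g)$. With probability at least $0.7$ we therefore have $s^2\ge\ell/(200(d+1)^3N)$ and
\[
\Lambda:=(d+1)\norm{\hat g}^2/s^2\le c_5d^6N .
\]

\emph{Growth of the iterates.} Put $\hat a^{(-1)}=z^d$. Then $W(\hat a^{(-1)})=I$, so \eqref{wls} with $j=0$ is OLS. Since $\cH(\hat g)^\top b=\cT(b)^\top\hat g$, the cost in \eqref{wls} at $b=\hat a^{(j-1)}$ is the squared norm of an orthogonal projection of $\hat g$. It is thus at most $\norm{\hat g}^2$. On the other hand, $\norm{\cT(b)}^2\le(d+1)\norm b^2$ for every $b$, so the cost at $\hat a^{(j)}$ is at least
\[
\frac{s^2\norm{\hat a^{(j)}}^2}{(d+1)\norm{\hat a^{(j-1)}}^2}.
\]
By induction, $\norm{\hat a^{(j)}}^2\le\Lambda^{j+1}$. With $c_4=1/(8c_5)$, \eqref{expN} gives
\[
\hat a^{(j)}(-1)^2\le(d+1)\Lambda^{j+1}\le(2c_5d^7N)^{j+1}\le\tfrac14(9/4)^d .
\]
Hence $|x^\top(\hat{\bm a}^{(j)}-\bm a)|=|\hat a^{(j)}(-1)-a(-1)|\ge|a(-1)|/2$. Comparing with \eqref{crb3} completes the proof. \hfill$\blacksquare$

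\section{A Technical Lemma}

In the next lemma, $E$ and $Y$ may be arbitrarily correlated, and no bound on $\norm E$ is assumed.

\begin{lemma}\label{L5}
Let $Y\in\mathbb{C}^d$ and $E\in\mathbb{C}^{d\times d}$ be complex-linear functions of one circular complex Gaussian vector. Suppose that $\beta,\mu>0$ satisfy, for all $x\in\mathbb{C}^d$,
\[
\Ex|x^\top Y|^2\le\beta^2\norm x^2,\qquad\Ex\norm{E^\top x}^2\le\mu^2\norm x^2 .
\]
Let $k$ be an integer with $2^k\ge16d$ and $32k\mu^2\le1$. Then there is an event $\Omega$, of probability at least $1-2^{-k}$, on which $I+E$ is invertible. Moreover, $X=(I+E)^{-1}Y$ satisfies, for all $x\in\mathbb{C}^d$,
\begin{align}
\Ex\{|x^\top(X-Y)|^2;\Omega\}&\le9\mu^2\beta^2\norm x^2,\label{G1}\\
\Pb\bigl(\Omega\cap\{|x^\top X|>6\beta\sqrt k\norm x\}\bigr)&\le2^{-k}.\label{G2}
\end{align}
\end{lemma}

\begin{IEEEproof}
We may take $\beta=\norm x=1$, and assume that the underlying vector $\zeta$ has independent standard circular entries.

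\emph{Moments.} Let $\Phi$ be an $l$-linear form, and let $\norm\Phi$ be the Euclidean norm of its coefficient tensor. Since $\Ex\{\zeta_i\zeta_j\}=0$, Wick's formula \cite[Ch.~1]{Janson} expresses $\Ex|\Phi(\zeta,\dots,\zeta)|^2$ as the sum of the inner products of this tensor with its $l!$ index permutations. Hence
\begin{equation}\label{wick}
\Ex|\Phi(\zeta,\dots,\zeta)|^2\le l!\,\norm\Phi^2 .
\end{equation}
Also, $\norm\Phi^2=\Ex|\Phi(\zeta^1,\dots,\zeta^l)|^2$ for independent copies $\zeta^1,\dots,\zeta^l$ of $\zeta$. For the form $x^\top E(\zeta^1)\cdots E(\zeta^j)Y(\zeta^{j+1})$, integrating over one copy at a time gives $\norm\Phi\le\mu^j$. Applying \eqref{wick} to its $m$-th tensor power, we obtain
\begin{equation}\label{mom}
\Ex|x^\top E^jY|^{2m}\le\bigl((j+1)m\bigr)!\;\mu^{2jm}.
\end{equation}
The same argument, summed over the entries, gives $\Ex\norm{E^k}_F^2\le d\,k!\,\mu^{2k}$.

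\emph{Inversion.} Let $\Omega=\{\norm{E^k}_F\le1/2\}$. Its complement has probability at most $4d\,32^{-k}\le2^{-k}$. On $\Omega$, the matrix
\[
I-(-E)^k=(I+E)\textstyle\sum_{j<k}(-E)^j
\]
is invertible, and so is $I+E$. With $S=\sum_{j<k}(-E)^jY$, we have $X-S=(I-(-E)^k)^{-1}(-E)^kS$. Hence
\[
\norm{X-S}\le2\textstyle\sum_{j=k}^{2k-1}\norm{E^jY}\quad\text{on }\Omega .
\]
Since $\sqrt{2k}\,\mu\le1/4$, we have $\sqrt{(j+1)!}\,\mu^j\le\sqrt2\,\mu\,4^{1-j}$ for $1\le j<2k$. Now \eqref{mom} with $m=1$ and Minkowski's inequality give
\begin{align}
\bigl(\Ex|x^\top(S-Y)|^2\bigr)^{1/2}&\le2\mu,\notag\\
\bigl(\Ex\{\norm{X-S}^2;\Omega\}\bigr)^{1/2}&\le16\sqrt d\,\mu\,4^{-k}\le\mu\,2^{-k}.\label{trunc}
\end{align}
This proves \eqref{G1}.

\emph{Tails.} For $0\le j<k$, take $m=\lceil k/(j+1)\rceil$, so that $k\le(j+1)m\le2k$. By \eqref{mom} and Markov's inequality,
\[
\Pb\bigl\{|x^\top E^jY|>(8k)^{(j+1)/2}\mu^j\bigr\}\le4^{-(j+1)m}\le4^{-k}.
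\]
These thresholds sum to at most $2\sqrt{8k}$, because $\sqrt{8k}\,\mu\le1/2$. By \eqref{trunc}, the event $\Omega\cap\{\norm{X-S}>\mu\}$ has probability at most $4^{-k}$. Since $2\sqrt{8k}+\mu\le6\sqrt k$ and $(k+1)4^{-k}\le2^{-k}$, \eqref{G2} follows.
\end{IEEEproof}

\end{document}
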